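# The Hardness of Approximating the $\ell_p$ Classification Complexity Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a coreset for logistic regression is governed by a complexity measure $\mu_1(\mathbf X)$ of the data $\mathbf X\in\mathbb R^{n\times d}$. Dexter, Drineas and Khanna showed that a linear program computes this measure exactly. Coresets for probit and $p$-generalized probit regression use its $\ell_p$ version $\mu_p(\mathbf X)$. We determine how well $\mu_p$ can be approximated in polynomial time.

For every fixed $p>1$ and small $\epsilon>0$, it is NP-hard to distinguish $\mu_p(\mathbf X)\le n^{\epsilon}$ from $\mu_p(\mathbf X)\ge n^{1-1/p-\epsilon}$, even for matrices with entries in $\{-1,0,1\}$. Convex programming achieves the factor $(2n)^{1-1/p}$, so the exponent is optimal unless $\mathrm P=\mathrm{NP}$. For $p\le2$, it is also the optimal exponent of $d$. The hardness persists when $p$ tends to one with $n$: as long as $p\ge 1+1/n$, approximation within $n^{(1-\epsilon)(p-1)}$ is NP-hard. The reductions are deterministic and do not use the PCP theorem.

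## 1 Introduction

Logistic and probit regression are the two standard models for binary responses. On large data sets they can be fitted on a *coreset*, a small weighted subsample that preserves the loss at every parameter vector. Small coresets do not exist for all inputs, and the known guarantees depend on how close the data are to being linearly separable.

Let $\mathbf X\in\mathbb R^{n\times d}$ be the data matrix, with the labels absorbed into the signs of its rows. The $p$-generalized probit model [13] minimizes
$$\mathcal L_p(\beta)=\sum_{i=1}^n-\log\Phi_p\big(-(\mathbf X\beta)_i\big),$$
where $\Phi_p$ is the distribution function with density proportional to $e^{-|t|^p/p}$. The case $p=2$ is probit regression, while $p=1$ has the same tails as logistic regression. Closeness to separability is quantified as follows.

**Definition 1** (Classification complexity measure [15, 13]). For $p\ge1$ and $\mathbf X\neq\mathbf 0$, let
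$$\mu_p(\mathbf X)=\sup_{\mathbf X\beta\neq\mathbf 0}\frac{\|(\mathbf X\beta)^+\|_p^p}{\|(\mathbf X\beta)^-\|_p^p}.$$

To choose a sample size from these guarantees, one needs an upper bound on $\mu_p(\mathbf X)$. Munteanu et al. [15] conjectured that $\mu_1$ is hard to compute, and hardness is asserted without proof in [13]. Dexter, Drineas and Khanna [6] refuted the conjecture by writing $\mu_1$ as a linear program. Their argument uses the fact that $\|\mathbf z^+\|_1-\|\mathbf z^-\|_1$ is linear in $\mathbf z$.

We show how far their result extends. The best approximation factor achievable in polynomial time is $n^{1-1/p}$, up to arbitrarily small changes in the exponent, unless $\mathrm P=\mathrm{NP}$.

### 1.1 Our contributions

- For every fixed $p>1$ and $\epsilon>0$, approximating $\mu_p$ within $n^{1-1/p-\epsilon}$ is NP-hard. This holds for matrices over $\{-1,0,1\}$, and even when the small alternative is $\mu_p\le n^\epsilon$ (Theorem 1).
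- If $p=p(n)$ tends to one and $p\ge1+1/n$, approximating $\mu_p$ within $n^{(1-\epsilon)(p-1)}$ is NP-hard, for matrices with $\mathcal O(\log n)$-bit entries (Theorem 2). In particular, exact computation is already NP-hard at $p=1+1/n$.
- Solving $n+1$ convex programs approximates $\mu_p$ within $(2n)^{1-1/p}$, and within $(4d)^{1-1/p}$ when $p\le2$ (Theorem 3). This matches both lower bounds. For $p>2$ we determine the optimal exponent of $n$, but not that of $d$.

### 1.2 Related Work

The measure $\mu_p$ appears in coreset and sketching bounds [15, 13, 14, 12], and in space lower bounds [18, 6]. We know of no published hardness of approximation for it. For $p=2$, it determines the angle between the column space of $\mathbf X$ and the nonnegative orthant. Barbarino, Gillis and Sossa [1] proved that computing the maximal angle between two polyhedral cones is NP-hard, and left approximation open. Bhattiprolu [3] studied a different ratio on a subspace, $\|\mathbf z\|_2/\|\mathbf z\|_1$. He ruled out the factor $2^{\log^{1-\epsilon}n}$ unless NP has randomized quasipolynomial algorithms.

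Our reduction borrows several ideas. Turning a proof system into a nonlinear program over a polytope goes back to Feige and Lovász [7] and Bellare and Rogaway [2]. Our polytope is a restricted Sherali–Adams relaxation [17], which we analyze like a no-signaling prover [9]. We hash along a binary tree [11], using Schulman's tree codes [16] and a lossless expander [5]. The sorting argument in Lemma 3 comes from compressed sensing [4]. The final amplification is an analogue of the graph composition used for independent sets [8].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf z^{+},\mathbf z^-\ge\mathbf 0$ for the positive and negative parts of $\mathbf z$. Intervals of times contain only integers. For a string $x$, we write $x_{<t}$ for its first $t-1$ symbols.

Replacing $\beta$ by $-\beta$ shows that $\mu_p\ge1$. To approximate $\mu_p$ within $\rho$ is to output a number in $[\mu_p,\rho\mu_p]$. Whether $\mu_p$ is infinite does not depend on $p$ and can be decided by linear programming.

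## 2 Hardness of approximation

We reduce from 3SAT. An assignment is hashed in logarithmically many rounds. Each round reads one seed symbol from $[q]$ and emits one output symbol from $[\sigma]$, where $q\approx\sigma^{p-1}$. A linear relaxation assigns a probability $y(x,o)$ to obtaining the output $o$ from the seed $x$. A satisfying assignment gives a $0/1$ vector $y$ with a single one for each seed.

For an unsatisfiable formula, we show that nearly every round is of one of two kinds. Either its output symbol is spread out, which divides the entries of $y$ by about $\sigma$, or its seed symbol was guessed in advance, which divides their total mass by about $q$. Both reduce $\|y\|_p^p$ by a factor of about $q$.

### 2.1 Hashing an assignment

Fix $p>1$ and $\delta\in\{1/5,1/6,\dots\}$. For an integer $q$, set
$$R=\lceil\log_2(1/\delta)\rceil,\qquad \sigma=\lceil q^{1/(p-1)}\rceil,\qquad S=\sigma^{3/\delta},\qquad M=6q^2S.$$
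Let $Q$ be a prime with $(8M^2)^{1/\delta}<Q\le2(8M^2)^{1/\delta}$, and let $K=\lceil\log_2(8Q)\rceil$. Since $K=\mathcal O(\log q)$, we can fix $q$ so large that
$$\sigma\ge64^{4R}\qquad\text{and}\qquad 4\cdot512^R(R+1)\big(K(K+2)\big)^p\le q^\delta. \tag{1}$$
All these numbers depend only on $p$ and $\delta$.

We need three combinatorial objects, which are constructed in Appendix B. The first is a tree code. Identify $[M]^2$ with $\{0,\dots,M^2-1\}\subset\mathbb F_Q$.

**Lemma 1.** *Given $B$, one can find $\alpha_1,\dots,\alpha_B\in\mathbb F_Q$ in time $2^{\mathcal O(B)}$ with the following property. Encode $u\in([M]^2)^B$ by $c_t=\sum_{s<t}\alpha_{t-s}u_s$ for $t\in[B]$. If $u$ and $u'$ first differ at time $s$, then for every $t\in[s,B]$ their encodings agree at no more than $\delta(t-s)$ times in $(s,t]$.*

The other two are hash functions of constant size, which are built into the reduction.

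**Lemma 2.** *There is a function $G:[q]\times\mathbb F_Q\to[M]$ such that every $\mathcal P\subseteq[q]\times[M]$ with $|\mathcal P|\le qS$ admits lists $L_{\mathcal P}(c)\subseteq[q]$, for $c\in\mathbb F_Q$, of size at most $K$ and with the following property. If $c\ne c'$, $G(a,c)=G(a,c')=b$ and $(a,b)\in\mathcal P$, then $a\in L_{\mathcal P}(c)\cup L_{\mathcal P}(c')$.*

**Lemma 3.** *There is a function $F:[q]\times\mathbb F_Q\to[\sigma]$ such that, for every nonnegative measure $\nu$ on $\mathbb F_Q$, the pairs $(a,c)$ can be given labels in $\{\mathsf{guess},\mathsf{flat},1,\dots,K\}$ as follows.*

*(a) For each $c$, at most $K$ pairs $(a,c)$ have label $\mathsf{guess}$.*

*(b) For each $a$, $b$ and $j\in[K]$, at most one $c$ has $F(a,c)=b$ and $(a,c)$ labeled $j$.*

*(c) For each $a$ and $b$, the set of $c$ with $F(a,c)=b$ and $(a,c)$ labeled $\mathsf{flat}$ has measure at most $(K/\sigma)\,\nu(\mathbb F_Q)$.*

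We fix one choice of lists for each $\mathcal P$ and one labeling for each $\nu$.

**Variables and constraints.** Let $\varphi$ be a 3CNF formula, padded to have $2^h$ variables with $h\ge1$. Place its variables $w_i\in\{0,1\}\subset\mathbb F_Q$ at the leaves of a complete binary tree of height $h$. Put $B=h/\delta$. A *seed* is a string $x\in[q]^B$, and there are $k=q^B$ seeds.

For each internal node $v$, time $t\in[B]$ and prefix $x_{<t}$, introduce a variable $c_v(x_{<t})\in\mathbb F_Q$. For a leaf $i$, the expression $c_i(x_{<t})$ denotes $w_i$. Once a seed is fixed, we write
$$c_{v,t}=c_v(x_{<t}),\qquad g_{v,t}=G(x_t,c_{v,t}),\qquad o_t=F(x_t,c_{\mathrm{root},t}).$$
We call $o\in[\sigma]^B$ the *output*.

The *constraints* are the clauses of $\varphi$, together with one constraint for each seed and each internal node $v$ with children $v',v''$. This constraint says that $(c_{v,t})_t$ is the encoding of $((g_{v',t},g_{v'',t}))_t$ from Lemma 1. The encoding at time $t$ involves only $x_{<t}$. Hence every satisfying assignment of $\varphi$ extends to an assignment that satisfies all constraints.

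**Tracks and views.** A *track* is a partial map $\tau$ from $[B]$ to the nodes such that, for $s<t$ in its domain, $\tau(t)$ is $\tau(s)$ or an ancestor of it. A track can be specified by a leaf, a nondecreasing sequence of $B$ heights, and a domain. So there are at most $2^h\cdot2^{B+h}\cdot2^B\le8^B$ tracks. The *stream* of $v$ is the track equal to $v$ at all times.

A *view* is given by one seed and at most $R+5$ tracks. It consists of the variables $c_{\tau(t),t}$ on these tracks. There are $2^{\mathcal O(B)}$ views, each with $2^{\mathcal O(B)}$ assignments, and this is polynomial in $|\varphi|$.

Let $\mathcal V$ be the linear span of the real functions that depend on a single view. A *pseudodistribution* is a linear functional on $\mathcal V$ that restricts to a probability distribution on each view. An event determined by a view has a probability that does not depend on which such view is used. The same is true for events about two independent samples. We call the pseudodistribution *valid* if, in every view, the probability of violating some constraint contained in that view is at most
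$$\eta=\sigma^{-3B}=S^{-\delta B}.$$

### 2.2 An $\ell_p$ bound for unsatisfiable formulas

In this subsection, $\varphi$ is unsatisfiable and a valid pseudodistribution is fixed. We write $\Pr_x$ for probabilities under the seed $x$. We first observe that seed symbols are hard to guess.

**Lemma 4.** *Fix at most $R+5$ tracks and a set $V\subseteq[B]$. For $t\in V$, let $L_t\subseteq[q]$ be a list of size at most $K'$ determined by $x_{<t}$ and by the variables on these tracks at times up to $t$. Then*
$$\sum_x{\Pr}_x[x_t\in L_t\text{ for all }t\in V]\le (K')^{|V|}q^{B-|V|}.$$

*Proof.* Let $Z_t$ be the sum, over prefixes of length $t$, of the probability that $x_s\in L_s$ for all $s\in V\cap[t]$. The set of variables at times up to $t$ depends only on $x_{<t}$, and therefore so does their joint law. Summing over $x_t$ gives $Z_t\le K'Z_{t-1}$ if $t\in V$, and $Z_t=qZ_{t-1}$ otherwise. Finally, $Z_0=1$. ∎

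Consider two independent samples under the same seed, and mark the second with primes. They *collide at* $(v,t)$ if $c_{v,t}\neq c'_{v,t}$ and $g_{v,t}=g'_{v,t}$. They *collide along* $\tau$ if they collide at $(\tau(t),t)$ for all $t\in\operatorname{dom}\tau$.

**Lemma 5.** *Fix a seed $x$. Let $E$ be an event determined by at most $R$ tracks, with $\pi=\Pr_x[E]\ge\sigma^{-5B/4}$. Let $U\subseteq[B]$ be such that $c_{\mathrm{root},t}$ is constant on $E$ for each $t\in U$. Then there is a track $\tau$ with $|U\setminus\operatorname{dom}\tau|\le2\delta B$ such that, with probability at least $16^{-B}\pi^2$, both samples lie in $E$ and collide along $\tau$.*

*Proof.* By (1) and $R\ge3$,
$$\pi^2\ge\sigma^{B/2}\eta\ge64^{6B}\eta. \tag{2}$$
Some variable $w_i$ takes each of its values with probability at least $1/4$ given $E$. Otherwise, take a clause falsified by the assignment of the more likely values. It is violated with probability more than $\pi/4>\eta$, contradicting validity. Fix such an $i$, and let $\mathcal E$ be the event that both samples lie in $E$ and $w_i\ne w_i'$. Then $\Pr[\mathcal E]\ge\frac38\pi^2$.

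We follow a disagreement down the tree, using one view at a time. For a non-root node $v$, let $t(v)$ be the first time at which $g_{v,t}\ne g'_{v,t}$, or $B+1$ if there is none. Put $t(\mathrm{root})=B+1$. A *record of depth $j$* consists of:

- a downward path $v_0,\dots,v_j$ starting at the root;
- times $B+1=t_0\ge t_1\ge\dots\ge t_j\ge1$, such that $t_j\le B$ or $v_j$ is on the path from the root to $i$;
- for each $l<j$, a subset $J_l$ of the interval $I_l=(t_{l+1},t_l)$ with $|(U\cap I_l)\setminus J_l|\le\delta|I_l|$.

As with tracks, there are at most $8^B$ records of each depth. A record *holds* if $\mathcal E$ occurs, $t(v_j)=t_j$, and the samples collide at $(v_l,t)$ for all $l<j$ and $t\in J_l$. These pairs $(v_l,t)$ form a single track. The record of depth zero holds exactly when $\mathcal E$ occurs.

Take a record of depth $j<h$. Work in the view formed by the tracks of $E$, the track of the record, and the streams of $i$, of $v_j$ and of its two children. Suppose that the record holds and that both samples satisfy the constraint at $v_j$. We claim that an extension of the record to depth $j+1$ holds.

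Let $v_{j+1}$ be a child of $v_j$ minimizing $t(\cdot)$, breaking a tie toward $i$ when possible. Let $t_{j+1}=t(v_{j+1})$. This is the first time at which the inputs to the encoding at $v_j$ differ, or $B+1$ if they never do.

If $t_j\le B$, the encodings differ at time $t_j$, so $t_{j+1}<t_j$. If $t_j=B+1$, then $v_j$ is on the path to $i$. In that case either $t_{j+1}\le B$, or there was a tie and $v_{j+1}$ is also on this path. So the condition on the times is met.

By Lemma 1, the encodings at $v_j$ agree on at most a $\delta$ fraction of $I_j$. If $j=0$, they agree throughout $U$, so $J_0=\emptyset$ is admissible. If $j>0$, then $g_{v_j,t}=g'_{v_j,t}$ throughout $I_j$, and we let $J_j$ be the times in $I_j$ at which the encodings differ. This proves the claim.

Thus the probability that a record holds is at most $2\eta$ plus the sum of the probabilities that its extensions hold. Summing over all depths and using (2), some record of depth $h$ holds with probability at least
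$$8^{-B}\left(\tfrac38\pi^2-2h8^B\eta\right)\ge16^{-B}\pi^2.$$

When this record holds, the samples differ at the leaf $v_h$, because $t_h\le B$ or $v_h=i$. They therefore collide at $(v_h,t)$ for all $t<t_h$. Add these pairs to the track of the record to obtain $\tau$. The set $U\setminus\operatorname{dom}\tau$ contains at most the $h=\delta B$ times $t_1,\dots,t_h$ and a $\delta$ fraction of each of the disjoint intervals $I_l$. ∎

We next convert collisions into guesses. For a track $\tau$ and $t\in\operatorname{dom}\tau$, let $\gamma_{<t}$ be the sequence of values $g_{\tau(s),s}$ with $s<t$ in $\operatorname{dom}\tau$. Define
$$\mathcal P_t=\left\{(a,b):\ {\Pr}_x\big[G(a,c_{\tau(t),t})=b\mid\gamma_{<t}\big]\ge1/S\right\},\qquad L_t^\tau=L_{\mathcal P_t}(c_{\tau(t),t}).$$
We take $\mathcal P_t=\emptyset$ if $\gamma_{<t}$ has probability zero, and $L_t^\tau=\emptyset$ for $t\notin\operatorname{dom}\tau$. We have $|\mathcal P_t|\le qS$, and $\mathcal P_t$ depends only on $\tau$, $x_{<t}$ and $\gamma_{<t}$. Hence $L_t^\tau$ is a list of the kind allowed in Lemma 4. It does not depend on the event $E$.

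**Lemma 6.** *Under the hypotheses of Lemma 5, there are a track $\tau$ and a set $U'\subseteq U$ with $|U'|\ge(|U|-3\delta B)/2$ such that*
$${\Pr}_x[E\text{ and }x_t\in L_t^\tau\text{ for all }t\in U']\ge64^{-B}\pi.$$

*Proof.* Take $\tau$ from Lemma 5. Call $t\in\operatorname{dom}\tau$ *rare* if $(x_t,g_{\tau(t),t})\notin\mathcal P_t$. By the chain rule, any one sequence of $g$-values along $\tau$ with more than $\delta B$ rare times has probability at most $S^{-\delta B}=\eta$. So two independent samples share such a sequence with probability at most $\eta$.

By (2), with probability at least $\frac12 16^{-B}\pi^2$, both samples lie in $E$, collide along $\tau$, and have at most $\delta B$ rare times. They then have the same sets $\mathcal P_t$. At each time $t\in U\cap\operatorname{dom}\tau$ that is not rare, Lemma 2 puts $x_t$ in the list of at least one sample. There are at least $|U|-3\delta B$ such times.

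Let $E^*$ be the event that a single sample lies in $E$ and has $x_t\in L_t^\tau$ for at least $(|U|-3\delta B)/2$ times $t\in U$. We have shown that $2\pi\Pr_x[E^*]\ge\frac12 16^{-B}\pi^2$. Let $U'$ be the most likely of the at most $2^B$ possible sets of such times. The resulting event has probability at least $32^{-B}\pi/4\ge64^{-B}\pi$. ∎

One application of Lemma 6 accounts for only half of the rounds in $U$. Repeating it is what gives the optimal exponent.

**Lemma 7.** *Let $y(x,o)=\Pr_x[\text{the output is }o]$. Then $\|y\|_p^p\le k^{5\delta}$.*

*Proof.* We attach a label $\ell_t$ to each round, recursively. Given $x_{<t}$ and values of $(o_s,\ell_s)_{s<t}$, let $\nu(c)$ be the probability that these values occur and $c_{\mathrm{root},t}=c$. Apply Lemma 3 to $\nu$, and let $\ell_t$ be the label of $(x_t,c_{\mathrm{root},t})$. Let $L^0_t$ be the set of $a$ for which $(a,c_{\mathrm{root},t})$ has label $\mathsf{guess}$. This list has size at most $K$ and is determined by $x_{<t}$ and the root stream up to time $t$.

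Fix a label sequence $\ell$. Let $f$ be its number of $\mathsf{flat}$ labels, and let $U_0$ be the set of times with a label in $[K]$. Under the seed $x$, let $E_{x,o}$ be the event that the output is $o$ and the labels are $\ell$. Write $y_\ell(x,o)$ for its probability. Lemma 3(c) gives $y_\ell(x,o)\le(K/\sigma)^f$, so
$$y_\ell(x,o)^{p-1}\le K^{(p-1)B}q^{-f}. \tag{3}$$
By Lemma 3(b), $c_{\mathrm{root},t}$ is constant on $E_{x,o}$ for every $t\in U_0$.

Call $(x,o)$ *heavy* if $y_\ell(x,o)\ge\sigma^{-B}$. For a heavy pair, apply Lemma 6 a total of $R$ times, starting from $E_{x,o}$ and $U_0$. Each time, pass to the event in its conclusion and remove $U'$ from the current set of times. The $j$-th application concerns an event determined by $j\le R$ tracks. By (1), its probability is at least $64^{-RB}\sigma^{-B}\ge\sigma^{-5B/4}$, as required.

The remaining sets satisfy $|U_j|\le(|U_{j-1}|+3\delta B)/2$, so
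$$|U_R|\le3\delta B+2^{-R}B\le4\delta B.$$
Let $\tau_1,\dots,\tau_R$ be the tracks obtained, and put $L_t=L_t^0\cup\bigcup_jL_t^{\tau_j}$. Let $V$ consist of $U_0\setminus U_R$ and the times labeled $\mathsf{guess}$. Then $|V|\ge B-f-4\delta B$ and
$$y_\ell(x,o)\le64^{RB}\,{\Pr}_x[\text{the output is }o\text{ and }x_t\in L_t\text{ for all }t\in V].$$

The tuple $(\tau_1,\dots,\tau_R,V)$ depends on $(x,o)$, but it takes at most $8^{RB}2^B$ values. For each value, sum over $o$ and apply Lemma 4 with $K'=(R+1)K$. This gives
$$\sum_{(x,o)\text{ heavy}}y_\ell(x,o)\le\big(2\cdot512^R(R+1)K\big)^Bq^{f+4\delta B}. \tag{4}$$
The other pairs contribute at most $q^B\sigma^{-(p-1)B}\le1$ to $\|y_\ell\|_p^p$. Multiplying (3) by (4), we obtain
$$\|y_\ell\|_p^p\le\big(4\cdot512^R(R+1)K^p\big)^Bq^{4\delta B}.$$
Finally, $y$ is the sum of the $(K+2)^B$ vectors $y_\ell$. The triangle inequality and (1) give $\|y\|_p^p\le q^{5\delta B}$. ∎

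### 2.3 An $n^{1-1/p-\epsilon}$ lower bound

The supremum in Definition 1 ranges over all $\beta$. We therefore need a version of Lemma 7 for functionals that may take negative values.

**Lemma 8.** *There is a constant $C=C(p,\delta)$ such that, with $H=k^C$, the following holds. From $\varphi$ one can compute in polynomial time matrices $\mathbf A\in\{-1,0,1\}^{n_0\times d_0}$ and $\mathbf Y\in\{-1,0,1\}^{N\times d_0}$ with*
$$d_0\le n_0\le H,\qquad k\le N\le k^{p/(p-1)+\delta}.$$
*For $\beta\in\mathbb R^{d_0}$, write $m$ for its first coordinate and $\xi=\|(\mathbf A\beta)^-\|_\infty$.*

*(a) Every $\beta$ satisfies $\mathbf 1^T\mathbf Y\beta=km$, $m\ge-H\xi$ and $\|\mathbf A\beta\|_\infty\le|m|+H\xi$.*

*(b) If $\varphi$ is satisfiable, some $\beta^*$ has $m=1$, $\mathbf A\beta^*\ge\mathbf 0$ and $\mathbf Y\beta^*\in\{0,1\}^N$.*

*(c) If $\varphi$ is unsatisfiable, every $\beta$ satisfies $\|\mathbf Y\beta\|_p\le\kappa|m|+H\xi$, where $\kappa=k^{5\delta/p}$.*

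*Proof.* The space $\mathcal V$ has a basis consisting of the products $\prod_{z\in I}\mathbb 1[z=a_z]$, where $I$ is a subset of a view and every $a_z$ is nonzero. Identify a linear functional $\lambda$ with the vector $\beta$ of its values on this basis, listing $m=\lambda(1)$ first.

A $0/1$-valued function of one variable expands as $\psi(0)+\sum_{a\ne0}(\psi(a)-\psi(0))\mathbb 1[z=a]$. Hence any product of such functions of distinct variables has coefficients in $\{-1,0,1\}$.

For each view and each assignment $\omega$ to it, $\mathbf A$ has a row computing $\lambda(\mathbb 1_\omega)$. If $\omega$ violates a constraint contained in the view, $\mathbf A$ also has the negative of this row. For each $(x,o)$, the matrix $\mathbf Y$ has a row computing $\lambda$ on the indicator that the seed $x$ gives the output $o$. All these indicators are products of the kind above.

We have $N=(q\sigma)^B$, and the bounds on $N$ follow from $\sigma\le2q^{1/(p-1)}$ and $q^\delta\ge2$. Extending $(a_z)_{z\in I}$ by zeros maps the basis injectively to rows of $\mathbf A$, so $d_0\le n_0$. Since $n_0$ and $1/\eta$ are $2^{\mathcal O(B)}$, we may choose $C$ with $H\ge4kn_0/\eta$.

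Part (b) holds for evaluation at an assignment satisfying all constraints. The identity in (a) holds because, for each seed, the output indicators sum to one.

Let $\lambda'=\lambda+n_0\xi\lambda_0$, where $\lambda_0$ is expectation under the uniform distribution. Every assignment to a view has $\lambda_0(\mathbb 1_\omega)\ge1/n_0$. So $\lambda'$ is a nonnegative measure on every view, of mass $m'=m+n_0\xi$. Thus $m'\ge0$ and $-\xi\le\lambda(\mathbb 1_\omega)\le m'$, which completes (a).

For (c), let $y=\mathbf Y\beta$, and let $y'$ be the corresponding vector for $\lambda'$. Then $\|y-y'\|_p\le kn_0\xi$. A violating assignment has $\lambda(\mathbb 1_\omega)\le\xi$, so violations have $\lambda'$-mass at most $2n_0\xi$ in each view.

If $2n_0\xi<\eta m'$, then $\lambda'/m'$ is a valid pseudodistribution, and Lemma 7 gives $\|y'\|_p\le\kappa m'$. Otherwise, $\|y'\|_p\le km'\le2kn_0\xi/\eta$. Since $\kappa\le k$, both cases give (c). ∎

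The rows of $\mathbf A$ far outnumber those of $\mathbf Y$. We remove this overhead by composing the construction with itself. The gap multiplies at every level, while the loss due to $H$ does not.

**Theorem 1.** *Fix $p>1$ and $\epsilon>0$. There is a deterministic polynomial-time algorithm that maps a 3CNF formula $\varphi$ to a matrix $\mathbf X\in\{-1,0,1\}^{n\times d}$ with $d\le n$ such that*
$$\varphi\text{ satisfiable}\ \Rightarrow\ \mu_p(\mathbf X)\ge n^{1-1/p-\epsilon},\qquad \varphi\text{ unsatisfiable}\ \Rightarrow\ \mu_p(\mathbf X)\le n^{\epsilon}.$$

*Proof.* Apply Lemma 8 with $\delta\le\epsilon/6$. Choose a constant $T$ such that, for all $k\ge2$,
$$\big(2(T+1)^2k^{2C}\big)^p\le k^{\delta T}. \tag{5}$$
Take the complete $N$-ary tree of depth $T$, with root $\varnothing$. We attach a linear form $m_v$ to each node $v$, starting with a free variable $m_\varnothing$. At an internal node $v$, let $\beta_v$ consist of $m_v$ followed by $d_0-1$ new variables. The forms at its $N$ children are the entries of $\mathbf Y\beta_v$.

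Let $\beta$ collect all the free variables. The rows of $\mathbf X$ compute:

1. the form $-m_\varnothing$;
2. the entries of $\mathbf A\beta_v$, for each internal node $v$;
3. the form $m_v$, for each leaf $v$.

The new variables at $v$ do not occur in $m_v$, so by induction all coefficients lie in $\{-1,0,1\}$. We have $d\le n$ because $d_0\le n_0$. By (5),
$$k^T\le n\le3HN^T\le k^{T(p/(p-1)+2\delta)},\qquad\text{and so}\qquad k^T\ge n^{1-1/p-2\delta}. \tag{6}$$

Suppose that $\varphi$ is satisfiable. Set $m_\varnothing=1$ and $\beta_v=m_v\beta^*$. Every $m_v$ is then $0$ or $1$, and exactly $k^T$ leaves have $m_v=1$. The only negative entry of $\mathbf X\beta$ is $-m_\varnothing=-1$. Hence $\mu_p(\mathbf X)\ge k^T$, and (6) gives the first claim.

Suppose that $\varphi$ is unsatisfiable, and let $\|(\mathbf X\beta)^-\|_p\le1$. The numbers $\xi_v=\|(\mathbf A\beta_v)^-\|_\infty$ satisfy $\sum_v\xi_v^p\le1$. Let $a_t$ be the $\ell_p$ norm of the values $m_v$ at depth $t$.

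The first row and Lemma 8(a) give $-H\le m_\varnothing\le1$, so $a_0\le H$. Lemma 8(c) and the triangle inequality give $a_{t+1}\le\kappa a_t+H$. Therefore $a_t\le(T+1)H\kappa^T$ for all $t\le T$. By Lemma 8(a), the rows $\mathbf A\beta_v$ at depth $t$ together have norm at most $H(a_t+H)$. It follows that
$$\|\mathbf X\beta\|_p\le a_0+a_T+\sum_{t<T}H(a_t+H)\le2(T+1)^2H^2\kappa^T.$$
By (5) and (6), $\mu_p(\mathbf X)\le k^{6\delta T}\le n^\epsilon$. ∎

### 2.4 Lower bounds for the $p=1+o(1)$ regime

One might hope that the linear program of [6] survives a very small change in $p$. Rescaling the rows of our matrix rules this out, with one instance serving a whole interval of exponents.

**Theorem 2.** *Fix $r>1$ and $\epsilon>0$. There is a deterministic polynomial-time algorithm that maps $\varphi$ to a positive integer $k_*$ and an integer matrix $\mathbf X$ with $n$ rows and entries of magnitude at most $n^8$. For every $p\in[1+1/n,\,r]$,*
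$$\varphi\text{ satisfiable}\ \Rightarrow\ \mu_p(\mathbf X)\ge k_*n^{8p},$$
$$\varphi\text{ unsatisfiable}\ \Rightarrow\ \mu_p(\mathbf X)\le k_*n^{8p}\cdot n^{-(p-1)(1/r-\epsilon)}.$$

*Proof.* Let $\mathbf X_0$ be the matrix of Theorem 1 for the exponent $r$ and the accuracy $\epsilon_0=\min\{1,\epsilon(r-1)/4\}$. By padding $\varphi$, we may assume that $n$ exceeds any given constant. Put $k_*=k^T$, so that $k_*\ge n^{1-1/r-\epsilon_0}$ by (6). Form $\mathbf X$ by multiplying the leaf rows by $n^8$ and the rows $\mathbf A\beta_v$ by $n^4$. The satisfiable case follows from the same $\beta$ as before.

Suppose that $\varphi$ is unsatisfiable and $\|(\mathbf X\beta)^-\|_p\le1$. Then $\|(\mathbf X_0\beta)^-\|_r\le1$, so $\|(\mathbf X_0\beta)^+\|_r^r\le n^{\epsilon_0}$. In particular, every entry of $(\mathbf X_0\beta)^+$ is at most $n$. The rows other than the leaf rows therefore contribute at most $n\cdot n^{5p}\le n^{8p-2}$ to $\|(\mathbf X\beta)^+\|_p^p$.

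Let $\mathbf m$ be the vector of leaf values. Its entries are at least $-n^{-8}$, and by Lemma 8(a) they sum to $k_*m_\varnothing\le k_*$. Thus $\|\mathbf m^+\|_1\le(1+n^{-2})k_*$. With $\theta=(p-1)/(r-1)$, Hölder's inequality gives
$$\|\mathbf m^+\|_p^p\le\|\mathbf m^+\|_1^{1-\theta}\,\|\mathbf m^+\|_r^{r\theta}\le(1+n^{-2})\,k_*^{1-\theta}n^{\epsilon_0\theta}.$$
Since $k_*^{1-\theta}n^{\epsilon_0\theta}\ge1$, adding the two contributions yields
$$\mu_p(\mathbf X)\le(1+2n^{-2})\,k_*n^{8p}\left(\frac{n^{\epsilon_0}}{k_*}\right)^{\theta}\le(1+2n^{-2})\,k_*n^{8p}\,n^{-(p-1)(1/r-\epsilon/2)}.$$
For large $n$, we have $1+2n^{-2}\le n^{\epsilon/(2n)}\le n^{(p-1)\epsilon/2}$, which finishes the proof. ∎

Let $p=p(n)\ge1+1/n$ be rational and computable in polynomial time. If $p\to1$, then taking $r$ close to one shows that approximation within $n^{(1-\epsilon)(p-1)}$ is NP-hard for every $\epsilon\in(0,1)$. If $p$ is bounded and $(p-1)\log n\to\infty$, every constant factor is NP-hard. The next section gives a constant factor whenever $p-1=\mathcal O(1/\log n)$.

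## 3 Approximating the complexity measure $\mu_p(\mathbf X)$ in polynomial time

Assume that $\mu_p(\mathbf X)$ is finite, and discard the zero rows of $\mathbf X$. The set
$$\mathcal K=\{\mathbf z\in\operatorname{Range}(\mathbf X):\|\mathbf z^-\|_p\le1\}$$
is convex and compact, and $\mu_p(\mathbf X)=\max_{\mathbf z\in\mathcal K}\|\mathbf z^+\|_p^p$. We linearize this objective using the largest value of each coordinate. Let $\zeta_i=\max_{\mathbf z\in\mathcal K}z_i$, and define
$$\widehat\mu=\max\Big\{\sum_{i=1}^n\zeta_i^{p-1}(z_i+u_i):\ \mathbf z\in\operatorname{Range}(\mathbf X),\ \mathbf u\ge\mathbf 0,\ \mathbf z+\mathbf u\ge\mathbf 0,\ \|\mathbf u\|_p\le1\Big\}. \tag{7}$$

**Theorem 3.** *Let $p\ge1$ and $W=\min\{n,\,2d^{\max\{1,p/2\}}\}$. If $\mu_p(\mathbf X)$ is finite, then*
$$\mu_p(\mathbf X)\le\widehat\mu\le(2W)^{1-1/p}\,\mu_p(\mathbf X).$$

*Proof.* Write $\mu=\mu_p(\mathbf X)$. For $\mathbf z\in\mathcal K$, the choice $\mathbf u=\mathbf z^-$ is feasible. Its value is $\sum_i\zeta_i^{p-1}z_i^+\ge\|\mathbf z^+\|_p^p$, which proves the first inequality.

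For the second, let $(\mathbf z,\mathbf u)$ be feasible. Then $\mathbf u\ge\mathbf z^-$, so $a=\|\mathbf z^-\|_p$ and $b=\|\mathbf u-\mathbf z^-\|_p$ satisfy $a^p+b^p\le1$. Since $\mu\ge1$,
$$\|\mathbf z+\mathbf u\|_p\le\|\mathbf z^+\|_p+b\le\mu^{1/p}(a+b)\le2^{1-1/p}\mu^{1/p}.$$
Clearly $\zeta_i^p\le\mu$. Every point of $\mathcal K$ has $\|\mathbf z\|_p^p\le2\mu$, so also $\zeta_i^p\le2\mu s_i$, where $s_i$ is the sensitivity defined in Appendix A.3. Hence $\sum_i\zeta_i^p\le W\mu$. By Hölder's inequality, the objective is at most $(W\mu)^{1-1/p}\cdot2^{1-1/p}\mu^{1/p}$. ∎

At $p=1$, the program (7) is linear and exact, which recovers the result of [6].

In general, each of the $n+1$ programs maximizes a linear function over an explicit convex set. For rational $\mathbf X$, these sets have at most exponential radius, because $\mu_p\le n^{p-1}\mu_1^p$ and $\mu_1$ is the value of a linear program. For bounded rational $p$, the ellipsoid method therefore evaluates $\widehat\mu$ in time polynomial in the input length and the number of digits required.

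Theorems 1 and 3 show that, unless $\mathrm P=\mathrm{NP}$, the optimal exponent of $n$ is $1-1/p$. The hard instances have $d\le n$, so for $p\le2$ this is also the optimal exponent of $d$.

## 4 Future work

For $p>2$, our results place the optimal exponent of $d$ between $1-1/p$ and $(p-1)/2$. By Theorem 3, a better lower bound would need hard instances whose number of rows is polynomially larger than their rank.

Theorem 1 also leaves open the case of constant complexity. It would be useful to know whether data with $\mu_p(\mathbf X)=\mathcal O(1)$ can be efficiently distinguished from data with $\mu_p(\mathbf X)\ge n^{1-1/p-\epsilon}$.

## A Preliminaries

### A.1 Hall's theorem

Give each left vertex $c$ of a finite bipartite graph a nonnegative integer demand $b(c)$. Suppose that every set $Z$ of left vertices has at least $\sum_{c\in Z}b(c)$ neighbors. Then each $c$ can be assigned $b(c)$ of its neighbors, with no neighbor assigned twice.

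We also use the following consequence. Suppose that every set of $j$ vertices in a graph spans at most $Kj$ edges. Then each edge can be charged to one of its endpoints so that no vertex is charged more than $K$ times. To see this, match the edges to $K$ copies of the vertices.

### A.2 A tail bound

Let $j$ and $K$ be positive integers. A sum of independent indicators with mean at most $j$ is at least $Kj$ with probability at most $j^{Kj}/(Kj)!\le(e/K)^{Kj}$. This is a union bound over sets of $Kj$ indicators.

### A.3 Total sensitivity

For $p\ge1$, let $s_i=\sup_{\mathbf X\beta\ne\mathbf 0}|(\mathbf X\beta)_i|^p/\|\mathbf X\beta\|_p^p$. Then $\sum_is_i\le d^{\max\{1,p/2\}}$. This is a standard consequence of Lewis's theorem [10]; see [12, Section 1.2].

## B Proofs

**Proof of Lemma 1.** Choose the $\alpha_t$ independently and uniformly, and let $j=t-s\ge1$. The differences of the two encodings on $(s,t]$ depend only on the $j$ input differences starting at time $s$. There are at most $(2M^2)^j$ possibilities for these input differences, and the first of them is nonzero in $\mathbb F_Q$.

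For each possibility, the map from $(\alpha_1,\dots,\alpha_j)$ to the $j$ differences of the encodings is triangular and invertible. These differences are therefore independent and uniform. More than $\delta j$ of them vanish with probability at most $2^jQ^{-\delta j}$. Since $Q^\delta>8M^2$, the total failure probability is at most
$$\sum_{j\ge1}(4M^2Q^{-\delta})^j<1.$$
Testing all $Q^B$ choices against all difference sequences takes time $2^{\mathcal O(B)}$. ∎

**Proof of Lemma 2.** Choose $G$ uniformly at random. Join each $c\in\mathbb F_Q$ to the $q$ cells $(a,G(a,c))$, and write $\Gamma(Z)$ for the neighborhood of $Z\subseteq\mathbb F_Q$.

Fix $Z$ with $1\le|Z|=j\le qS$, and expose its $qj$ edges one at a time. Each lands in a previously used cell with conditional probability at most $j/M\le1/(6q)$. So at least $Kj$ of them do so with probability at most
$$\binom{qj}{Kj}(6q)^{-Kj}\le2^{-Kj}.$$
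Since $\sum_{j\ge1}Q^j2^{-Kj}<1$, we can fix $G$ such that $q|Z|-|\Gamma(Z)|<K|Z|$ for all such $Z$.

Given $\mathcal P$, let $\deg(c)$ be the number of neighbors of $c$ in $\mathcal P$. Counting only the repetitions that fall in $\mathcal P$, we get
$$\sum_{c\in Z}(\deg(c)-K)<|\Gamma(Z)\cap\mathcal P|\qquad\text{whenever }1\le|Z|\le qS. \tag{8}$$
Let $Z^*=\{c:\deg(c)>K\}$. If $Z^*$ had a subset of size $qS$, then (8) would give $qS<|\mathcal P|$. So $|Z^*|<qS$, and (8) applies to all its nonempty subsets.

By Hall's theorem, we can assign to each $c\in Z^*$ exactly $\deg(c)-K$ of its neighbors in $\mathcal P$, with no cell assigned twice. For every $c\in\mathbb F_Q$, let $L_{\mathcal P}(c)$ contain those $a$ for which $(a,G(a,c))$ lies in $\mathcal P$ and is not assigned to $c$. This list has size at most $K$. A cell of $\mathcal P$ adjacent to distinct $c$ and $c'$ is assigned to at most one of them, so its first coordinate lies in at least one of their lists. ∎

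**Proof of Lemma 3.** Choose $F$ uniformly at random, and regard each pair $(a,c)$ as an edge between $c$ and the cell $(a,F(a,c))$. Let $Z\subseteq\mathbb F_Q$ have size at most $\sigma$, let $\mathcal P$ be a set of cells, and put $j=|Z|+|\mathcal P|\ge1$.

The number of edges between $Z$ and $\mathcal P$ is a sum of independent indicators with mean $|Z||\mathcal P|/\sigma\le j$. Since $K\ge6$, it is at least $Kj$ with probability at most $2^{-Kj}$, by Appendix A.2. For each $j$ there are at most $(Q+q\sigma)^j\le(2Q)^j$ choices of $(Z,\mathcal P)$. As $2^K\ge8Q$, a union bound gives an $F$ for which every such pair spans at most $Kj$ edges.

Given $\nu$, sort $\mathbb F_Q$ by decreasing mass. Split it into consecutive groups $Z_1,Z_2,\dots$ of size $\sigma$, the last possibly smaller. For each group separately, use Appendix A.1 to charge its edges to their endpoints, at most $K$ to each vertex. Label the edges as follows:

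- an edge charged to its endpoint in $\mathbb F_Q$ gets the label $\mathsf{guess}$;
- the edges from $Z_1$ charged to any one cell get distinct labels in $[K]$;
- all other edges get the label $\mathsf{flat}$.

Properties (a) and (b) are immediate. A cell has at most $K$ flat edges from each $Z_i$ with $i\ge2$, and none from $Z_1$. The total mass of their endpoints is therefore at most
$$K\sum_{i\ge2}\max_{c\in Z_i}\nu(c)\le K\sum_{i\ge2}\frac{\nu(Z_{i-1})}{\sigma}\le\frac K\sigma\,\nu(\mathbb F_Q).$$
This proves (c). ∎
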